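\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\Y}{\mathsf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathsf{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}
\title{U-statistics are asymptotically optimal symmetric tests between Doeblin chains with comparable, weakly singular densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two Markov chains with the same stationary law are observed without their time
order. Their transition densities are assumed to be bounded below, comparable
with each other, smoothed by iteration, and bounded in $L^q$ in each variable.
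They need not be square integrable. If $m\geq2$ and $q>1+1/m$, we prove that
thresholding one U-statistic of degree $m$ is asymptotically as good as any
symmetric test. An explicit quantity, built from cumulants of order at most $m$,
decides whether the two samples are asymptotically identical, contiguous or
singular. In the contiguous case, the log-likelihood ratio is a U-statistic of
degree $m$ up to a vanishing error. For every $m$, this representation and the
criterion both fail below the exponent $1+1/m$. As an application, two constant
drifts $b'\neq\pm b$ of a Brownian motion on the $d$-dimensional torus, sampled at
Poisson times, can be told apart consistently from the unordered sample if and only
if $d\geq8$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Given observations $Y_1,\dots,Y_n$ and a symmetric function $h$ of $m$ variables,
the U-statistic of degree $m$ with kernel $h$ is
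\[
U_{n,m}(h)=\binom nm^{-1}\sum_{1\leq i_1<\dots<i_m\leq n}h(Y_{i_1},\dots,Y_{i_m}).
\]
Every symmetric statistic has this form with $m=n$. For independent observations,
the decomposition of \citet{hoeffding} describes the part of it that has bounded
degree; see also \citet{dynkin}.

For dependent observations, the theory mostly treats one degree at a time.
\citet{fort} bound the second moment of a U-statistic of any fixed degree of an
ergodic Markov chain. Limit theorems and deviation bounds are given by
\citet{bertail}, \citet{duchemin} and \citet{giraudo}. These results do not say
how much of the law of the sample is seen by U-statistics of bounded degree. We
study the following form of this question: can some symmetric statistic
distinguish two chains better than every U-statistic of degree $m$?

The closest results that we know cover all symmetric statistics under a
finiteness assumption. Walks with finitely many labels are compared with
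independent sampling by \citet{cohen}, \citet{golowichvadhan} and
\citet{jeronimo}, and with a Gaussian law by \citet{golowich} and
\citet{chiclana}. Unordered samples of independent pairs are studied by
\citet{bai} and \citet{jiao}, and shuffled independent variables by \citet{han};
there, contiguity follows from a finite $\chi^2$ divergence, through a second
moment computed under a product measure. The idea that polynomials of low degree
capture the power of a large class of tests is a guiding conjecture in
computational statistics \citep{kunisky}. \citet{rush} apply it to two hypotheses
of which neither is a product measure.

In this paper we answer the question for pairs of chains whose transition densities
are bounded below, comparable, smoothed by iteration and uniformly in $L^q$ for
some $q>1$. When a density is not square integrable, the Feldman--H\'ajek theorem
shows that the unordered sample is asymptotically singular to an independent one.
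Groups of consecutive states then remain visible after shuffling, and they can be
larger when $q$ is smaller. We show that degree $m\geq2$ suffices when $q>1+1/m$,
and that the likelihood ratio can require a higher degree when $q<1+1/m$.

The proof uses the splitting of \citet{nummelin} and \citet{athreya},
Poissonization as in \citet{dynkin}, a factorial moment expansion in the spirit of
\citet{blaszczyszyn}, and Appell polynomials \citep{giraitis}. Its main step,
Proposition~\ref{prop:orth}, shows that truncating the Appell expansion of a bounded
statistic is asymptotically an orthogonal projection.

\section*{Notations}

Let $(\Y,\mathcal Y,\pi)$ be a countably generated probability space. Densities
and integrals on $\Y^l$ refer to $\pi^{\otimes l}$, and $L^2_0$ is the space of
centered functions in $L^2(\pi)$. If $p$ is the density of a kernel, $p_k$ is the
density of its $k$-th iterate. For $x\in\Y^l$ and a function $w$ on $\Y^2$, we write
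\[
w[x]=\prod_{i=1}^{l-1}w(x_i,x_{i+1}),
\]
and $x_\sigma$ is $x$ rearranged by the permutation $\sigma$. A
\emph{configuration} $\eta$ is a finite multiset of points of $\Y$. Its size is
$|\eta|$, and $+$ denotes union with multiplicities. We denote by $\xi^k$ a
configuration of $k$ independent points of law $\pi$, independent of everything
else. Finally, $\tv{\alpha-\alpha'}=\sup_A|\alpha(A)-\alpha'(A)|$, and two sequences
of laws are \emph{mutually contiguous} if the same sequences of events have
vanishing probability under both.

\section{Main Results}

Let $P$ and $P'$ be Markov kernels with densities $p$ and $p'$, which integrate to
one in each variable. Thus $\pi$ is stationary for both. We make the following
assumptions.
\begin{itemize}
\item[\textbf{A1}] There are $\delta>0$ and $K<\infty$ such that $p,p'\geq2\delta$
and $K^{-1}\leq p'/p\leq K$.
\item[\textbf{A2}] For every $\varepsilon>0$ there is $K_\varepsilon<\infty$ such
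that $p_2\leq\varepsilon p+K_\varepsilon$.
\item[\textbf{A3}] For some $q\in(1,2]$,
$\ \sup_x\int\{p(x,y)^q+p(y,x)^q\}\,\pi(\rmd y)\leq K$.
\end{itemize}
Let $Q_n$ and $Q_n'$ be the laws of the configuration $\{Y_1,\dots,Y_n\}$ for the
two chains, with arbitrary laws for $Y_0$. The space, the kernels and the initial
laws may depend on $n$, provided that $\delta$, $K$, $K_\varepsilon$ and $q$ do not.
Local alternatives are therefore included.

Set $r=p-\delta$ and $g=\sum_{k\geq1}r_k$. Up to an additive constant, $g$ is the
Green function $\sum_{k\geq1}(p_k-1)$. For $x\in\Y^l$, define
\[
\rho_l(x)=\sum_\sigma g[x_\sigma],\qquad W_l(x)=n\sum_\sigma(n+p)[x_\sigma].
\]
Define $r'$, $g'$ and $\rho_l'$ in the same way from $p'$, and put
\begin{equation}\label{eq:d}
d_{n,l}^2=n^2\int\frac{(\rho_l'-\rho_l)^2}{W_l},\qquad
D_{n,m}^2=\sum_{l=2}^md_{n,l}^2 .
\end{equation}
In the Poissonized sample used below, $n\rho_l$ is the factorial cumulant density
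of order $l$, and $W_l$ is comparable to the factorial moment density.

\begin{theo}\label{theo:main}
Assume \textbf{A1}--\textbf{A3}, and let $m\geq2$ satisfy $q>1+1/m$. Then, as
$n\to\infty$ along any subsequence:
\begin{enumerate}[(i)]
\item $\tv{Q_n-Q_n'}\to0$ if and only if $D_{n,m}\to0$;
\item $Q_n$ and $Q_n'$ are mutually contiguous if and only if $D_{n,m}$ is bounded;
\item $\tv{Q_n-Q_n'}\to1$ if and only if $D_{n,m}\to\infty$;
\item there are symmetric functions $h_n:\Y^m\to\mathbb R$ such that
\[
Q_n'\big(U_{n,m}(h_n)>0\big)-Q_n\big(U_{n,m}(h_n)>0\big)=\tv{Q_n-Q_n'}+o(1).
\]
If $D_{n,m}$ is bounded, they can be chosen so that, in probability under both laws,
\begin{equation}\label{eq:LR}
\log\frac{\rmd Q_n'}{\rmd Q_n}-U_{n,m}(h_n)\to0 .
\end{equation}
\end{enumerate}
\end{theo}

\begin{rem}
The assumptions hold on a compact $d$-dimensional Riemannian manifold with its
normalized volume when $p$ and $p'$ are comparable to
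$\mathrm{dist}(x,y)^{-\alpha}$, $0<\alpha<d$, with $q<d/\alpha$. They are stronger
than the ergodicity assumption of \citet{fort}. They imply uniform ergodicity, and
they exclude kernels with a singular part, such as Metropolis kernels on a
continuous space.
\end{rem}

The exponent $1+1/m$ cannot be lowered, either in \eqref{eq:LR} or in the
criterion.

\begin{theo}\label{theo:sharp}
Let $m\geq2$ and $1<q<1+1/m$. For each of the following properties, there are
kernels $P,P'$ that do not depend on $n$, satisfy \textbf{A1}--\textbf{A3}, and
have that property.
\begin{enumerate}[(i)]
\item $D_{n,m}$ is bounded, but $\tv{Q_n-Q_n'}\to1$.
\item $Q_n$ and $Q_n'$ are mutually contiguous, but \eqref{eq:LR} fails for every
sequence of functions $h_n$ of $m$ variables.
\end{enumerate}
\end{theo}

For fixed chains, the first level of this hierarchy can be made explicit. Let
$\Sigma$ be the covariance operator in the central limit theorem for $P$:
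\[
\langle e,\Sigma e\rangle=\|e\|_2^2+2\sum_{k\geq1}\langle e,P^ke\rangle,
\qquad e\in L^2_0 .
\]
Let $N(0,\Sigma)$ be the law of the centered Gaussian process on $L^2_0$ with this
covariance. Define $\Sigma'$ from $P'$.

\begin{coro}\label{coro:gauss}
Assume \textbf{A1}--\textbf{A3}, with $P,P'$ not depending on $n$. If $q>3/2$, or if
both chains are reversible, then
\begin{equation}\label{eq:gauss}
\lim_n\tv{Q_n-Q_n'}=\tv{N(0,\Sigma)-N(0,\Sigma')}.
\end{equation}
For every $q\in(1,3/2)$, there are pairs satisfying \textbf{A1}--\textbf{A3} for
which \eqref{eq:gauss} fails.
\end{coro}

Under the hypotheses that give \eqref{eq:gauss}, two chains with the same
asymptotic variances for linear statistics thus have the same limit laws for all
symmetric statistics. The following illustration is not covered by those
hypotheses when $d\geq6$.

\begin{coro}\label{coro:bm}
Let $P$ and $P'$ be the kernels of Brownian motions on $\mathbb R^d/\mathbb Z^d$ with
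fixed constant drifts $b$ and $b'\neq\pm b$, observed at the jump times of an
independent Poisson process of rate one. If $d\leq7$, then $Q_n$ and $Q_n'$ are
mutually contiguous and \eqref{eq:gauss} holds. If $d\geq8$, then
$\tv{Q_n-Q_n'}\to1$.
\end{coro}

\section{Proof of Theorem~\ref{theo:main}}

The constants $c,C>0$ and the terms $o(1)$ below depend only on the constants in
\textbf{A1}--\textbf{A3}, on $m$, and on parameters held fixed, such as $l$. Put
$a=q-1$ and $\kappa=n^{-a}$. Then $\kappa\geq1/n$ and $n\kappa^m\to0$. By
\textbf{A3},
\begin{equation}\label{eq:kappa}
\sup_x\int p(x,y)\min\{1,p(x,y)/n\}\,\pi(\rmd y)\leq K\kappa ,
\end{equation}
and the same holds with the variables exchanged.

A \emph{path} is a finite nonempty sequence $\omega$ in $\Y$, and $B\subset\omega$
means that $B$ is a subsequence. Let $\Lambda$ be the measure on paths with density
$\delta^2r[\omega]$. Paths of length $l$ have mass $\delta^2(1-\delta)^{l-1}$. Since
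$p=\delta+r$, the concatenation of independent paths of law $\Lambda/\delta$ is a
stationary chain with kernel $P$. Summing over the gaps gives, for symmetric $f$,
\begin{equation}\label{eq:rho}
\int\Lambda(\rmd\omega)\sum_{B\subset\omega,\,|B|=l}f(B)=\frac1{l!}\int f\rho_l .
\end{equation}
Define $\Lambda'$ from $r'$. Fix $c_0>0$ with $(1-\delta)e^{c_0}<1$, and let
$\bar\Lambda=e^{c_0|\omega|}(\Lambda+\Lambda')$. This weight absorbs all powers of
$|\omega|$.

An edge $(x,y)$ of a path is \emph{heavy} if $p(x,y)>\sqrt n$. Let $H(\omega)$ be
the number of heavy edges of $\omega$. We call $B\subset\omega$ \emph{tight} if its
points are consecutive and joined by heavy edges.

\begin{lemma}\label{lem:sub}
The measure $\int\bar\Lambda(\rmd\omega)\sum_{B\subset\omega,|B|=l}\delta_B$ has
density at most $Cp[x]$. If the sum is restricted to those $B$ that are not tight,
or to those with $|B|\leq H(\omega)$, its density is at most $o(1)(n+p)[x]$.
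\end{lemma}

\begin{proof}
Since $p\leq2r$, \textbf{A2} gives $r_2\leq\frac12(1-\delta)r+C$. Hence
$r_{k+1}\leq\frac12(1-\delta)r_k+C(1-\delta)^k$. It follows that
\begin{equation}\label{eq:rk}
r_k\leq C(1-\delta)^kp\quad(k\geq1),\qquad r_k\leq C(1-\delta)^kp_2\quad(k\geq2).
\end{equation}
By \textbf{A1}, the same bounds hold for $r_k'$. Each link between successive points
of $B$ contributes $\sum_ke^{c_0k}r_k\leq Cp$, or its primed version. The parts of
$\omega$ before and after $B$ contribute constants. This proves the first claim.

A link that skips a point contributes at most $Cp_2$, which is $o(1)(n+p)$ by
\textbf{A2}. A link made of one edge that is not heavy contributes at most
$C\sqrt n$. Finally, if $B$ is consecutive and $|B|\leq H(\omega)$, there is a heavy
edge before or after $B$. By \textbf{A3} and a union bound, this costs a factor
$Cn^{-a/2}$.
\end{proof}

For a finite measure $\Theta$ on paths, let $\Po_\Theta$ be the law of the
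configuration $\eta$ of all the points of a Poisson process of paths with intensity
$\Theta$. For a function $F$ of configurations, set
\[
T_BF(\eta)=F(\eta+B),\qquad \nabla_B=\prod_{x\in B}(T_x-1),\qquad
f(B)=\E\,\nabla_BF(\eta).
\]
The restriction $f_l$ of $f$ to $\Y^l$ is the $l$-th \emph{coefficient} of $F$, and
$f_0=\E F$. We use two standard facts \citep{last}. First, if
$\hat F_j(\omega_1,\dots,\omega_j)=\E\prod_{i\leq j}(T_{\omega_i}-1)F$, then for
square integrable $F$ and $G$,
\begin{equation}\label{eq:fock}
\mathrm{Cov}(F,G)=\sum_{j\geq1}\frac1{j!}\int\hat F_j\hat G_j\,\rmd\Theta^{\otimes j}.
\end{equation}
Second, if $t\mapsto\Theta_t$ is continuously differentiable in total variation, so
is $t\mapsto\Po_{\Theta_t}$, and for bounded $F$,
\begin{equation}\label{eq:russo}
\partial_t\Po_{\Theta_t}(F)=\int\partial_t\Theta_t(\rmd\omega)\,
\Po_{\Theta_t}\big((T_\omega-1)F\big).
\end{equation}
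Every intensity used below has, for each $l$, density at least $c_l\,n\,p[x]$ on
$\Y^l$, where $c_l>0$ does not depend on $n$. The next lemma holds for all such
intensities.

Let $M=2m^2$, and let $\omega_{<B}$ be the part of $\omega$ that precedes the first
point of $B$. In the expansion $T_\omega=\sum_{B\subset\omega}\nabla_B$, group the
large subsequences according to their last $M+1$ points. This gives
\begin{equation}\label{eq:taylor}
T_\omega=\sum_{B\subset\omega,\,|B|\leq M}\nabla_B+R_\omega,\qquad
R_\omega=\sum_{B\subset\omega,\,|B|=M+1}\nabla_BT_{\omega_{<B}} .
\end{equation}

\begin{lemma}\label{lem:coef}
For square integrable $F$ and every $l\geq1$,
\begin{equation}\label{eq:bessel}
\int f_l^2\,W_l\leq C\,\E F^2 .
\end{equation}
If $|F|\leq1$ and $1\leq k\leq m$, then
\begin{gather}
\int\bar\Lambda(\rmd\omega)\,|\E R_\omega F|\leq C\kappa^{M/2},\label{eq:rem}\\
\int\bar\Lambda(\rmd\omega)\Big|\E T_\omega F-\sum_{B\subset\omega,\,|B|\leq k}f(B)\Big|
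\leq C(\kappa^k/n)^{1/2}.\label{eq:expand}
\end{gather}
\end{lemma}

\begin{proof}
The product $n\cdot(n+p)[x]$ is the sum of $\prod_i n\,p[I_i]$ over all ways of
cutting $x$ into intervals $I_1,\dots,I_j$. For each interval,
\[
\nabla_I=\sum_{\emptyset\neq J\subset I}(-1)^{|I|-|J|}(T_J-1).
\]
Thus $f_l(x)$ is a signed sum of a bounded number of terms
$\hat F_j(J_1,\dots,J_j)$. Since $p_k\leq Cp$, the image of the measure $n\,p[I]$
under $I\mapsto J$ has density at most $Cn\,p[J]$. It is therefore at most
$C\Theta$. Now \eqref{eq:bessel} follows from \eqref{eq:fock}.

Let $|F|\leq1$. By the Cauchy--Schwarz inequality, \eqref{eq:bessel} and
\eqref{eq:kappa},
\begin{equation}\label{eq:chain}
\int|f_l(x)|\,p[x]\leq C\Big(\frac1n\int\frac{p[x]^2}{(n+p)[x]}\Big)^{1/2}
\leq C(\kappa^{l-1}/n)^{1/2}.
\end{equation}
We also claim that, for every $z\in\Y$,
\begin{equation}\label{eq:rooted}
\int|f_l(x)|\,p(z,x_1)\,p[x]\leq C\kappa^{l/2}.
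\end{equation}
On $\{p(z,x_1)\leq n\}$, this follows as in \eqref{eq:chain}. On the complement, fix
$x_1$ and apply the claim for $l-1$ to $\nabla_{x_1}F/2$, with $x_1$ in place of
$z$; the case $l=0$ reads $|f_0|\leq1$. Integration in $x_1$ gives a further factor
$K\kappa$. This proves \eqref{eq:rooted} by induction.

To prove \eqref{eq:rem}, fix the first point $z$ of $B$ and the part
$\omega_{<B}$. By \eqref{eq:rk}, the other $M$ points of $B$ have density at most
$Cp(z,x_1)p[x]$. Apply \eqref{eq:rooted} to $\nabla_zT_{\omega_{<B}}F/2$.

Finally, \eqref{eq:expand} follows from \eqref{eq:taylor}. The terms with
$k<|B|\leq M$ are bounded by Lemma~\ref{lem:sub} and \eqref{eq:chain}, and the
remainder by \eqref{eq:rem} and $\kappa^M\leq\kappa^k/n$.
\end{proof}

We now interpolate between the two chains. Fix $\nu\in[n/2,2n]$. For $t\in[0,1]$,
let $\Lambda_t=(1-t)\Lambda+t\Lambda'$ and $\Po_t=\Po_{\nu\Lambda_t}$, with
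expectation $\E_t$.

For $k\leq m$, let $\mathcal H_k$ be the Hilbert space of families
$u=(u_0,\dots,u_k)$ of symmetric functions, with
$\|u\|^2=u_0^2+\sum_{l\geq1}\int u_l^2W_l$. Let $\mathcal P_k$ be the space of
\emph{polynomials}
\[
U(\eta)=\sum_{B\subset\eta,\,|B|\leq k}h(B),\qquad h\in\mathcal H_k .
\]
Define the contraction operators
\[
(\mathcal D_lu)(B)=\frac\nu{l!}\int u(B+x)\,(\rho_l'-\rho_l)(x)\,
\pi^{\otimes l}(\rmd x),\qquad\mathcal D=\sum_{l=2}^m\mathcal D_l .
\]
Since $W_{j+l}\geq W_j\otimes W_l$, the norm of $\mathcal D_l$ is at most
$2d_{n,l}$.

\begin{lemma}\label{lem:poly}
The map sending $U\in\mathcal P_k$ to its coefficients $u^{(t)}$ under $\Po_t$ is a
bijection onto $\mathcal H_k$. Moreover,
\[
c\|u^{(t)}\|^2\leq\E_tU^2\leq C\|u^{(t)}\|^2,\qquad
u^{(s)}=e^{(s-t)\mathcal D}u^{(t)} .
\]
\end{lemma}

\begin{proof}
Let $\rho^t_l=(1-t)\rho_l+t\rho_l'$. By \eqref{eq:rho}, for small bounded $v$,
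\[
\E_t\prod_{x\in\eta}(1+v(x))=\exp\Big(\sum_{l\geq1}\frac\nu{l!}
\int v^{\otimes l}\rho^t_l\Big).
\]
Also, $\nabla_BU(\eta)=\sum_{A\subset\eta}h(B+A)$. Hence
$u^{(t)}=e^{\mathcal C_t}h$, where $\mathcal C_t$ is the sum over $l\geq1$ of the
contractions with $\nu\rho_l^t/l!$. Contractions commute, are nilpotent, and are
bounded for fixed $n$. This proves bijectivity. Since $\rho_1=\rho_1'=1$, we have
$\mathcal C_s-\mathcal C_t=(s-t)\mathcal D$, which gives the last identity.

The lower bound is \eqref{eq:bessel}. For the upper bound, note that
\begin{equation}\label{eq:uhat}
\hat U_j(\omega_1,\dots,\omega_j)=\sum u^{(t)}(A_1+\dots+A_j),
\end{equation}
where the sum is over nonempty $A_i\subset\omega_i$ with $\sum_i|A_i|\leq k$. The
number of terms is polynomial in the lengths. Apply the Cauchy--Schwarz inequality
to this sum, then Lemma~\ref{lem:sub} and \eqref{eq:fock}.
\end{proof}

Given $t$, let $F^{[k]}\in\mathcal P_k$ be the polynomial whose coefficients under
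$\Po_t$ are $f_0,\dots,f_k$.

\begin{prop}\label{prop:orth}
Let $k\leq m$. Uniformly in $t\in[0,1]$, $|F|\leq1$ and $U\in\mathcal P_k$,
\[
\big|\E_t[U(F-F^{[k]})]\big|\leq o(1)\,(\E_tU^2)^{1/2}.
\]
\end{prop}

\begin{proof}
We may assume that $\E_tU^2=1$. The function $F-F^{[k]}$ is centered, and
$\hat U_j=0$ for $j>k$. It suffices to bound each term $j\leq k$ of
\eqref{eq:fock}. All integrals in this proof are with respect to
$(\nu\Lambda_t)^{\otimes j}$.

Insert \eqref{eq:taylor} in each factor of $\hat F_j$. By \eqref{eq:uhat},
\[
\hat F_j-\widehat{F^{[k]}}_j=\varphi+\psi,\qquad
\varphi=\sum f(B_1+\dots+B_j),
\]
where the sum is over $B_i\subset\omega_i$ with $1\leq|B_i|\leq M$ and
$\sum_i|B_i|>k$. Each term of $\psi$ contains some factor $R_{\omega_i}$, and all
factors have polynomially bounded norms as operators on bounded functions. Applying
\eqref{eq:rem} in $\omega_i$, with the other paths fixed, gives
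$\int\psi^2\leq Cn^m\kappa^{M/2}\to0$.

Let $\Phi=\prod_i|\omega_i|^M$, so that
$\varphi^2/\Phi\leq C\sum f(B_1+\dots+B_j)^2$. Lemmas~\ref{lem:sub}--\ref{lem:poly}
show that $\int\varphi^2/\Phi$ and $\int\hat U_j^2\Phi$ are bounded. Consider the set
\[
\mathcal E=\Big\{\sum_iH(\omega_i)>k-j\Big\}.
\]
A term of $\varphi$ has $\sum_i(|B_i|-1)>k-j$. Outside $\mathcal E$, one of its
$B_i$ is therefore not tight. A term of \eqref{eq:uhat} has
$\sum_i(|A_i|-1)\leq k-j$. On $\mathcal E$, one of its $A_i$ therefore satisfies
$|A_i|\leq H(\omega_i)$. A product of factors $n\cdot(n+p)[B_i]$ is at most
$W_l(B_1+\dots+B_j)$, where $l=\sum_i|B_i|$. The second part of
Lemma~\ref{lem:sub} thus yields
\[
\int_{\mathcal E^c}\varphi^2/\Phi\to0,\qquad\int_{\mathcal E}\hat U_j^2\Phi\to0 .
\]
The Cauchy--Schwarz inequality, applied on $\mathcal E$ and on $\mathcal E^c$, gives
$\int|\hat U_j\varphi|\to0$.
\end{proof}

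\begin{prop}\label{prop:poisson}
The following hold along any subsequence.
\begin{enumerate}[(a)]
\item $\tv{\Po_1-\Po_0}\leq CD_{n,m}+o(1)$.
\item If $D_{n,m}\to\infty$, there are $V\in\mathcal P_m$ with
$\Po_1(V>0)-\Po_0(V>0)\to1$.
\item If $D_{n,m}$ is bounded away from $0$ and $\infty$, then
$\liminf\tv{\Po_1-\Po_0}>0$.
\item If $D_{n,m}$ is bounded, then $\Po_0$ and $\Po_1$ are mutually contiguous, and
there are $V\in\mathcal P_m$ with $\log(\rmd\Po_1/\rmd\Po_0)-V\to0$ in probability.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq:russo}, \eqref{eq:expand} and \eqref{eq:rho}, uniformly in $t$ and
$|F|\leq1$,
\begin{equation}\label{eq:score}
\partial_t\E_tF=\sum_{l=2}^m\frac\nu{l!}\int f_l\,(\rho_l'-\rho_l)
+O\big((n\kappa^m)^{1/2}\big).
\end{equation}
Together with \eqref{eq:bessel}, this proves (a).

For (b) and (c), choose $l$ with $d_{n,l}>0$. Let $U$ be the polynomial whose only
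nonzero coefficient under $\Po_0$ is
\[
u_l=\frac{n(\rho_l'-\rho_l)}{d_{n,l}W_l}.
\]
Then $\|u\|=1$, $\E_0U=0$ and $\E_0U^2\leq C$. The coefficients of $U$ under $\Po_1$
are $e^{\mathcal D}u$. Hence $\E_1U=\nu d_{n,l}/(n\,l!)$, up to an error bounded by
a sum of terms $C\prod_id_{n,l_i}$ with at least two factors and $\sum_il_i=l$. The
standard deviation of $U$ under $\Po_1$ is bounded by a sum of such terms with
$\sum_il_i<l$ and any number of factors.

In case (b), let $l$ maximize $\lambda=d_{n,l}^{1/(l-1)}$, so that
$\lambda\to\infty$. All these products are at most $\lambda^{l-2}$, while
$d_{n,l}=\lambda^{l-1}$. By Chebyshev's inequality, $V=U-\frac12\E_1U$ has the
required property.

In case (c), pass to a further subsequence along which every $d_{n,l}$ converges.
Take the least $l$ with a positive limit. Then $\E_1U-\E_0U$ stays away from zero,
and
\[
(\E_1U-\E_0U)^2\leq2(\E_0U^2+\E_1U^2)\tv{\Po_1-\Po_0}\leq C\tv{\Po_1-\Po_0}.
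\]

We turn to (d), where constants may depend on $\sup_nD_{n,m}$. By
Lemma~\ref{lem:poly} and the Riesz theorem, there is a unique $U_t\in\mathcal P_m$
such that
\[
\E_t[U_tU]=(\mathcal Du^{(t)})_0\qquad\text{for all }U\in\mathcal P_m .
\]
The same lemma gives $\E_sU_t^2\leq C$ for all $s,t\in[0,1]$. For fixed $n$, both
sides of the equation depend polynomially on $t$, so $t\mapsto U_t$ is continuous.
Put $V=\int_0^1U_t\,\rmd t\in\mathcal P_m$.

The sum in \eqref{eq:score} equals $\E_t[U_tF^{[m]}]$. By
Proposition~\ref{prop:orth}, this is $\E_t[U_tF]+o(1)$. Let $\ell_t$ be the density
of $\Po_t$ with respect to the Poisson process of intensity $\pi$. We have shown that
\[
\varepsilon_n:=\int_0^1\|\partial_t\ell_t-U_t\ell_t\|_{L^1}\,\rmd t\to0 .
\]
Variation of constants gives, almost everywhere,
\[
\ell_1-e^V\ell_0=\int_0^1\exp\Big(\int_t^1U_s\,\rmd s\Big)
(\partial_t\ell_t-U_t\ell_t)\,\rmd t .
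\]
For $R>0$, let $\mathcal G=\{\int_0^1|U_t|\,\rmd t\leq R\}$. Then $|V|\leq R$ on
$\mathcal G$, and
\begin{equation}\label{eq:duhamel}
\int_{\mathcal G}|\ell_1-e^V\ell_0|\leq e^R\varepsilon_n,\qquad
\Po_0(\mathcal G^c)+\Po_1(\mathcal G^c)\leq C/R .
\end{equation}
Letting $n\to\infty$ and then $R\to\infty$ proves (d).
\end{proof}

It remains to return to samples of fixed size.

\begin{lemma}\label{lem:hide}
Let $B$ consist of $k$ random points with a joint density $\varphi$ such that
$\|\varphi\|_q\leq A$. As $N\to\infty$, the total variation distance between
$B+\xi^N$ and $\xi^{N+k}$ tends to zero, uniformly in $\varphi$.
\end{lemma}

\begin{proof}
We may take $\varphi$ symmetric. The likelihood ratio is then
$U_{N+k,k}(\varphi)$. Truncate $\varphi$ at level $R$ and use the variance bound of
\citet{hoeffding}. The $L^1$ distance of the ratio from $1$ is at most
$2A^qR^{1-q}+R\sqrt{k/(N+k)}$.
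\end{proof}

Let $\nu_\pm=n\pm\sqrt n\log n$. We define three Markov kernels on configurations.
The kernel $\mathsf C$ completes $\eta$ to $\eta+\xi^{n-|\eta|}$, and returns $\xi^n$
if $|\eta|>n$. The kernel $\mathsf A$ adds $\xi^{(N-n)_+}$, where $N$ is independent
and has the law of $|\eta|$ under $\Po_{\nu_+\Lambda}$. The kernel $\mathsf T$ keeps
each point with probability $\nu_-/\nu_+$. All three depend only on $n$, $\delta$
and $\pi$. We write $\approx$ when the total variation distance tends to zero.

\begin{prop}\label{prop:cycle}
We have
\[
\Po_{\nu_-\Lambda}\mathsf C\approx Q_n,\qquad Q_n\mathsf A\approx\Po_{\nu_+\Lambda},
\qquad\Po_{\nu_+\Lambda}\mathsf T\approx\Po_{\nu_-\Lambda},
\]
and the same holds for $\Lambda'$ and $Q_n'$.
\end{prop}

\begin{proof}
We first show that, for $|F|\leq1$,
\begin{equation}\label{eq:swap}
\sum_ke^{c_0k}\Big|\int_{|\omega|=k}\Lambda(\rmd\omega)\,
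\E\big[F(\eta+\omega)-F(\eta+\xi^k)\big]\Big|\leq C(\kappa/n)^{1/2}.
\end{equation}
Given the length of a path, each of its points has law $\pi$. By \eqref{eq:expand}
at order one, $\E F(\eta+\omega)$ may thus be replaced by $f_0+k\int f_1$. Next,
apply \eqref{eq:taylor} to $\xi^k$ with $1$ in place of $M$, and use
\eqref{eq:bessel} conditionally on the points before $B$. Since $W_2\geq n^2$, we get
$\E F(\eta+\xi^k)=f_0+k\int f_1+O(k^2/n)$. This proves \eqref{eq:swap}.

Let paths of law $\Lambda/\delta$ arrive at the times of a Poisson process of rate
$\delta$. The configuration $\eta_\nu$ present at time $\nu$ has law
$\Po_{\nu\Lambda}$. For a function $|F|\leq1$ of $n$ points, let
$G(\eta)=\E F(\eta+\xi^{n-|\eta|})$ if $|\eta|\leq n$, and $G(\eta)=0$ otherwise. For
fixed $\eta$,
\begin{equation}\label{eq:harm}
\E G(\eta+\xi^k)=G(\eta)\one\{|\eta|+k\leq n\}.
\end{equation}

\emph{First relation.} Let $\tau$ be the first time at which $|\eta_\nu|>n$, and let
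$\eta^\circ$ be the process frozen just before $\tau$. With probability tending to
one, $\nu_-<\tau\leq\nu_+$. By Dynkin's formula and \eqref{eq:harm},
\[
\E G(\eta^\circ_{\nu_+})-\E G(\eta^\circ_{\nu_-})
=\int_{\nu_-}^{\nu_+}\rmd\nu\int\Lambda(\rmd\omega)\,
\E\big[G(\eta_\nu+\omega)-G(\eta_\nu+\xi^{|\omega|})\big].
\]
This is $O(\sqrt\kappa\log n)$ by \eqref{eq:swap}. So the completions of
$\eta_{\nu_-}$ and $\eta_{\tau-}$ are close in total variation.

The sample $Y_1,\dots,Y_n$ can be built from the same path lengths. It differs from
the completion of $\eta_{\tau-}$ only in the first path, because of the initial law,
and in the incomplete last path. Condition on all the lengths. These two pieces have
lengths that are bounded in probability, and densities that are bounded in $L^q$ by
\textbf{A3}. The number of paths of length one tends to infinity in probability. By
Lemma~\ref{lem:hide}, both pieces can be replaced by independent points of law
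$\pi$. This proves the first relation.

\emph{Second relation.} Let $S=|\eta_{\nu_-}|$ and $Z=(S-\nu_-)/\sqrt n$, and let
$\Xi$ be the completion of $\eta_{\nu_-}$. We claim that the law of $(S,\Xi)$ is
within $o(1)$ of the product of its marginals.

The variable $S$ is compound Poisson with geometric jumps. So $\E e^{\beta Z}$
converges, for every real $\beta$, to the Laplace transform of a nondegenerate normal
law. Tilting by $e^{\beta Z}$ changes the intensity to
$\nu_-e^{\beta|\omega|/\sqrt n}\Lambda$. By \eqref{eq:russo}, \eqref{eq:swap} and
\eqref{eq:harm}, the derivative in $\beta$ of the tilted expectation of $G$ is at most
\[
C\sqrt\kappa+C\sqrt n\int\bar\Lambda(\rmd\omega)\,\mathbb P_\beta(S+|\omega|>n)
\]
in absolute value. By the exponential Chebyshev inequality, this tends to zero
uniformly for bounded $\beta$. The tilt therefore changes the law of $\Xi$ by
$o(1)$, which means that $\E[e^{\beta Z}\mid\Xi]-\E e^{\beta Z}\to0$ in $L^1$. Hence
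the conditional distribution function of $Z$ given $\Xi$ converges uniformly, in
probability, to the same normal limit.

Let $J$ be independent and uniform on the integers of $[0,\varepsilon\sqrt n]$. It
follows that $S+J$ and $\Xi$ are asymptotically independent in total variation. The
paths of length one form a Poisson process of intensity $\nu_-\delta^2\pi$, so adding
$\xi^J$ changes the law of $\eta_{\nu_-}$ by at most $C\varepsilon$. Thus the laws of
$(S+J,\Xi)$ and $(S,\Xi)$ differ by at most $C\varepsilon+o(1)$. The claim follows.

Now replace each path $\omega$ that arrives in $(\nu,\nu_+]$ by $\xi^{|\omega|}$.
Differentiate in $\nu$, and use \eqref{eq:swap} conditionally on the substituted
points. This shows that $\eta_{\nu_+}\approx\eta_{\nu_-}+\xi^{S'}$, where
$S'=|\eta_{\nu_+}|-S$ is independent of $(S,\Xi)$. With probability tending to one,
the right side can be written $\Xi+\xi^{S+S'-n}$. The claim and the first relation
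give the second.

\emph{Third relation.} Let $\theta=1-\nu_-/\nu_+$. The nonempty thinned paths form a
Poisson process. Its intensity $\Theta$ has density
\[
\nu_+(1-\theta)^l\Big(\frac{\delta}{1-\theta(1-\delta)}\Big)^2
\Big(\sum_{k\geq1}\theta^{k-1}r_k\Big)[x]\qquad\text{on }\Y^l .
\]
By \eqref{eq:rk}, $|\Theta-\nu_-\Lambda|\leq Cn\theta\bar\Lambda$ for large $n$.
Interpolate linearly between $\Theta$ and $\nu_-\Lambda$, and apply \eqref{eq:russo}
and \eqref{eq:expand} at order one. The terms in $f_1$ cancel, because both point
processes have intensity $\nu_-\pi$. The distance is at most
$Cn\theta(\kappa/n)^{1/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Proposition~\ref{prop:cycle} maps each of three pairs of laws to the next, in a
cycle. Their total variation distances therefore differ by $o(1)$, and so do their
Hellinger affinities. If one pair is mutually contiguous, all three are. Assertions
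(i)--(iii) follow from Proposition~\ref{prop:poisson} by extracting subsequences.

Suppose that $D_{n,m}$ is bounded. Let $L$ be the likelihood ratio of one of the
pairs. Under the unprimed law, let $\tilde L$ be its conditional expectation given
the output of the corresponding kernel. Then $\tilde L$ is the likelihood ratio of
the image pair, and
\[
\E\big[(L^{1/2}-\tilde L^{1/2})^2/\tilde L^{1/2}\big]
=2\big(\E\tilde L^{1/2}-\E L^{1/2}\big)\to0 .
\]
By contiguity, $\log L-\log\tilde L\to0$ in probability. Changing a mutually
contiguous pair by $o(1)$ in total variation changes its log-likelihood ratio by a
term that vanishes in probability. Hence
\begin{equation}\label{eq:preserve}
\text{$\mathsf C$, $\mathsf A$ and $\mathsf T$ preserve the log-likelihood ratio up to }
o_{\mathbb P}(1).
\end{equation}
Take $V$ from Proposition~\ref{prop:poisson}(d) with $\nu=\nu_+$, and let $\zeta$ be
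the configuration added by $\mathsf A$. Then
$\log(\rmd Q_n'/\rmd Q_n)-V(\,\cdot+\zeta)\to0$ in probability. Since $\zeta$ is
independent of the sample, Fubini's theorem gives deterministic $\zeta_n$ with the
same property. On configurations of size $n$, the function $V(\,\cdot+\zeta_n)$ is a
U-statistic of degree $m$. This proves \eqref{eq:LR}, which implies the first part of
(iv) in this case.

If $D_{n,m}\to\infty$, use Proposition~\ref{prop:poisson}(b) and choose $\zeta_n$ in
the same way. Every subsequence has a further subsequence of one of these two types.
So the gap between $\tv{Q_n-Q_n'}$ and the supremum over $h_n$ of the left side in
(iv) tends to zero.
\end{proof}

\section{Proof of Theorem~\ref{theo:sharp}}

We begin with an estimate that is also used in the next section. Let
$\psi\in L^2(\pi^{\otimes2})$, and suppose that $|\chi(x)|$ is bounded by the product
$p[x]$ with one factor replaced by $\psi$. Bound the corresponding factor $n+p$ of
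$W_l$ from below by $n$, and integrate the other links with \eqref{eq:kappa}. This
gives
\begin{equation}\label{eq:soft}
n^2\int\chi^2/W_l\leq C\|\psi\|_2^2\,\kappa^{l-2}.
\end{equation}

\emph{Construction.} Let $k=m+1$ and
$\Y=\{1,\dots,k\}\times\{-1,1\}\times\mathbb R/\mathbb Z$, with $\pi$ uniform. A point
$x=(i,\epsilon,z)$ has a type, a sign and a position. Let $s\leq1/k$ be close to
$1/k$, and let $\alpha>0$ be small. Put $s_0=s$, and $s_j=js-(j-1)\alpha$ for
$1\leq j<k$. Define
\[
S(x,x')=\gamma\,|z-z'|^{s_{|i-i'|}-1}.
\]
For any three types, $s_{|i-i'|}+s_{|i'-i''|}\geq s_{|i-i''|}+\alpha$. The usual
convolution bound for power functions shows that the second iterate of $S$ is at
most $\varepsilon S+K_\varepsilon$, and at most $C\gamma S$. For small $\gamma$, the
sum $\Gamma$ of all the iterates of $S$ thus satisfies $S\leq\Gamma\leq2S$. Set
\[
\theta(x)=\epsilon\,(\one_{i=1}+\one_{i=k}),\qquad
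\theta'(x)=\epsilon\,(\one_{i=1}-\one_{i=k}),\qquad
R(x,y)=e^{\theta(x)-\theta(y)}S(x,y).
\]
Let $v(x)=1-\int R(x,\cdot)$ and $w(y)=1-\int R(\cdot,y)$. Both are at least $1/2$ for
small $\gamma$. Define
\[
p(x,y)=R(x,y)+v(x)w(y)\big/\textstyle\int w ,
\]
and define $p'$ in the same way from $\theta'$. These densities integrate to one in
each variable and are comparable to $S$. They satisfy \textbf{A1}, \textbf{A2}, and
\textbf{A3} with any exponent below $1/(1-s)$. For $s$ close to $1/k$, this includes
the given $q$ and some exponent above $1+1/k$. So Theorem~\ref{theo:main} applies
with degree $k$.

Since $r-R$ is bounded, the resolvent identity gives
$g(x,y)=e^{\theta(x)-\theta(y)}\Gamma(x,y)+O(1)$. Along a path the exponential
factors telescope. Pairing each ordering with its reverse, we obtain
\[
\rho_l(x)=\sum_\sigma\cosh\big(\theta(x_{\sigma(1)})-\theta(x_{\sigma(l)})\big)
\Gamma[x_\sigma]+\text{terms with a bounded link}.
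\]
The hyperbolic cosine changes under $\theta\mapsto\theta'$ exactly when the two
endpoints have types $1$ and $k$. It then changes by $\pm(\cosh2-1)$.

\emph{Proof of (i).} By \eqref{eq:soft}, a term with a square integrable link
contributes $O(1)$ to $d_{n,l}$. This covers bounded links, and links between types
at distance $j$ with $s_j>1/2$. For a link with $s_j\leq1/2$, the integral of
$S^2/(n+S)$ in one variable is $O(n^{-s_j/(1-s_j)})$, with an extra factor $\log n$
if $s_j=1/2$.

Consider a path from type $1$ to type $k$, with type gaps $j_1,\dots,j_{l-1}$. At
$(s,\alpha)=(1/k,0)$,
\[
\sum_i\frac{s_{j_i}}{1-s_{j_i}}=\sum_i\frac{j_i\vee1}{k-(j_i\vee1)}\geq1 ,
\]
with equality only if $l=k$ and all the gaps equal one. The strict inequalities
persist for nearby $(s,\alpha)$. Hence $D_{n,m}$ is bounded, and
$d_{n,k}^2\leq C+Cn^{1-(k-1)s/(1-s)}$.

Let $\lambda=n^{-1/(1-s)}$. Let $E_n$ be the set of $x\in\Y^k$ such that $x_i$ has
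type $i$ and $z_{i+1}-z_i\in[\lambda,2\lambda]$ for all $i$. On $E_n$, links between
adjacent types have order $n$, and all other links are $o(n)$. Thus
\begin{equation}\label{eq:En}
|\rho_k'-\rho_k|\geq cn^{k-1}\quad\text{and}\quad W_k\leq Cn^k\qquad\text{on }E_n .
\end{equation}
It follows that $d_{n,k}^2\geq cn^k\lambda^{k-1}$. If $s<1/k$, this tends to
infinity, and Theorem~\ref{theo:main}(iii) proves (i).

\emph{Proof of (ii).} Take $s=1/k$. Then $D_{n,k}$ is bounded, so $Q_n$ and $Q_n'$
are mutually contiguous. We work with $\nu=\nu_-$, and let $L=\ell_1/\ell_0$. For
$t\in\{0,1\}$, the factorial moment density of order $k$ of $\Po_t$ is
\[
\mathcal M_t(B)=\sum_{\text{partitions }\{B_i\}\text{ of }B}\ \prod_i\nu\rho^t_{|B_i|}(B_i)
\geq cW_k(B).
\]
By the Mecke formula \citep{last}, $\ell_t(\,\cdot+B)/\mathcal M_t(B)$ is the density
of the reduced Palm law at $B$. This law is obtained by adding to $\eta\sim\Po_t$ the
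other points of independent paths that cover $B$.

By Lemma~\ref{lem:sub}, the points of $B$ are consecutive in these paths with
probability $1-o(1)$. The added points are then forward and backward continuations,
with geometric lengths and densities bounded in $L^q$. By Lemma~\ref{lem:hide}, they
are absorbed by the Poisson process of paths of length one. The Palm law is therefore
within $o(1)$ of $\Po_t$, uniformly for almost every $B$. By contiguity, under
$\Po_0$,
\begin{equation}\label{eq:palm}
\log L(\eta+B)=\log L(\eta)+\log\frac{\mathcal M_1(B)}{\mathcal M_0(B)}+o_{\mathbb P}(1).
\end{equation}

Let $x$ be uniform on $E_n$, and let $y_1,\dots,y_k$ be independent with law $\pi$.
For $I\subset\{1,\dots,k\}$, let $B_I$ consist of the $x_i$ with $i\in I$ and the
$y_i$ with $i\notin I$. Every $j$-dimensional marginal density of $B_I$ is at most
$C\lambda^{-(j-1)}\leq Cn^j$. Adding $B_I$ to a Poisson process of intensity
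$\nu\delta^2\pi$ gives a likelihood ratio equal to $(\nu\delta^2)^{-k}$ times the sum
of the density of $B_I$ over ordered $k$-tuples of distinct points. Its second moment
is its mean after $B_I$ has been added. Splitting that mean according to the $j$
arguments taken from $B_I$ bounds it by $C\sum_jn^{-j}n^j$. Hence events of vanishing
probability for $\eta$ also have vanishing probability for $\eta+B_I$.

Suppose that \eqref{eq:LR} holds with degree $m=k-1$. By \eqref{eq:preserve},
$\log L(\eta+B_I)$ equals, up to $o_{\mathbb P}(1)$, the value of $U_{n,m}(h_n)$ at
the completion of $\eta+B_I$. These $2^k$ configurations have the same size, so we
complete them with the same points. Each term of $U_{n,m}(h_n)$ misses at least one
of the $k$ variable points. The alternating sum over $I$ of these values is therefore
zero. By \eqref{eq:palm},
\begin{equation}\label{eq:alt}
\sum_I(-1)^{|I|}\log\frac{\mathcal M_1(B_I)}{\mathcal M_0(B_I)}\to0
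\qquad\text{in probability}.
\end{equation}

With probability tending to one, every $\mathcal M_t(B_I)$ has order $n^k$. A
difference $\nu(\rho_l'-\rho_l)$ evaluated on points of $B_I$ is
$o_{\mathbb P}(n^l)$, unless these points join type $1$ to type $k$ by links of order
$n$. This requires all of $x_1,\dots,x_k$. So the ratio in \eqref{eq:alt} tends to
one for every proper subset $I$. For the full set, it stays away from one by
\eqref{eq:En}. This contradicts \eqref{eq:alt}. \qed

\section{Proof of Corollaries~\ref{coro:gauss} and \ref{coro:bm}}

In this section, $P$ and $P'$ are fixed, and $m\geq2$ satisfies $q>1+1/m$. Write
$e(\omega)=\sum_{x\in\omega}e(x)$ and $\Sigma_t=(1-t)\Sigma+t\Sigma'$. By
\eqref{eq:rho},
\[
\langle e,\Sigma_te\rangle=\int e(\omega)^2\Lambda_t(\rmd\omega)\geq\delta^2\|e\|_2^2,
\qquad e\in L_0^2 .
\]
The operators $\Sigma_t$ are thus bounded and invertible, and $\Sigma'-\Sigma$ has
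kernel $\rho_2'-\rho_2$. For such operators, the Feldman--H\'ajek theorem
\citep{bogachev} states that $N(0,\Sigma)$ and $N(0,\Sigma')$ are equivalent if
$\Sigma'-\Sigma$ is Hilbert--Schmidt, and singular otherwise. By monotone convergence,
\begin{equation}\label{eq:d2}
d_{n,2}^2\to\tfrac12\|\Sigma'-\Sigma\|_{\mathrm{HS}}^2 .
\end{equation}
If this limit is infinite, both sides of \eqref{eq:gauss} equal one.

\begin{lemma}\label{lem:gauss}
If $\Sigma'-\Sigma$ is Hilbert--Schmidt and $d_{n,l}\to0$ for $3\leq l\leq m$, then
\eqref{eq:gauss} holds.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:cycle}, we may consider $\Po_0$ and $\Po_1$ with
$\nu=\nu_+$. For bounded $e\in L_0^2$, let $Z(e)=\nu^{-1/2}\sum_{x\in\eta}e(x)$. Under
$\Po_t$, the finite-dimensional laws of $Z$ and their moments converge to those of
$N(0,\Sigma_t)$. Lower semicontinuity of the total variation distance gives the lower
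bound in \eqref{eq:gauss}.

For $U=Z(e)^2-\langle e,\Sigma_te\rangle$, we have $\hat U_1=e(\omega)^2/\nu$ and
$\hat U_2=2e(\omega_1)e(\omega_2)/\nu$. Proposition~\ref{prop:orth} with $k=2$,
together with \eqref{eq:fock} and \eqref{eq:uhat}, gives
\begin{equation}\label{eq:quad}
\E_t[UF]=\nu\int f_2\,(\Sigma_te)^{\otimes2}+o(1),
\end{equation}
uniformly in $t$ and $|F|\leq1$.

Let $\Pi$ be the orthogonal projection onto a finite-dimensional space of bounded
centered functions, and put
$b_t=\Pi\Sigma_t^{-1}(\Sigma'-\Sigma)\Sigma_t^{-1}\Pi$. Given $\varepsilon>0$, we can
choose $\Pi$ so that
$\|\Sigma_tb_t\Sigma_t-(\Sigma'-\Sigma)\|_{\mathrm{HS}}\leq\varepsilon$ for all $t$.
Define
\[
U_t=\tfrac12\big(\langle Z,b_tZ\rangle-\mathrm{tr}(b_t\Sigma_t)\big),\qquad
V=\int_0^1U_t\,\rmd t .
\]
Then $\E_sU_t^2\leq C+o(1)$, with $C$ independent of $\varepsilon$. By
\eqref{eq:score}, \eqref{eq:quad} and \eqref{eq:bessel}, we have
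$\|\partial_t\ell_t-U_t\ell_t\|_{L^1}\leq C\varepsilon+o(1)$. So \eqref{eq:duhamel}
holds with this bound in place of $\varepsilon_n$.

Where the signs of $V$ and $\ell_1-\ell_0$ disagree,
$|\ell_1-\ell_0|\leq|\ell_1-e^V\ell_0|$. Therefore
\[
\tv{\Po_1-\Po_0}\leq\Po_1(V>0)-\Po_0(V>0)+Ce^R\varepsilon+C/R+o(1).
\]
Here $V$ is a fixed polynomial in finitely many coordinates of $Z$. The difference of
probabilities thus converges to a number that is at most the right side of
\eqref{eq:gauss}. Let $\varepsilon\to0$ and then $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:gauss}]
We may assume that $\Sigma'-\Sigma$ is Hilbert--Schmidt. If $q>3/2$, apply
Lemma~\ref{lem:gauss} with $m=2$. If both chains are reversible, then
$g'-g=\frac12(\rho_2'-\rho_2)$ is square integrable. Telescoping the products in
$\rho_l'-\rho_l$ and using \eqref{eq:soft} gives $d_{n,l}^2\leq C\kappa^{l-2}$, so the
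lemma applies again.

For the last assertion, take the pair in Theorem~\ref{theo:sharp}(i) with $m=2$. The
left side of \eqref{eq:gauss} equals one, while the two Gaussian laws are equivalent
by \eqref{eq:d2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:bm}]
Let $\phi_t$ be the centered normal density on $\mathbb R^d$ with covariance $tI$, and
let $\bar\phi_t$ be its periodization. Represent $y-x$ by $z\in[-\frac12,\frac12]^d$.
Then
\[
p=\int_0^\infty e^{-t}\bar\phi_t(z-bt)\,\rmd t,\qquad
g=\int_0^\infty\big(\bar\phi_t(z-bt)-1\big)\,\rmd t+\text{const}.
\]
Put $\gamma_j(z)=\int_0^1t^j\phi_t(z)\,\rmd t$. Since
$\phi_t(z-bt)=e^{b\cdot z-|b|^2t/2}\phi_t(z)$, the density $p$ is comparable to
$1+\gamma_0$, and $p_2\leq C(1+\gamma_1)$. Moreover,
$\gamma_1\leq\varepsilon\gamma_0+K_\varepsilon$, and $\gamma_0\in L^q$ for some $q>1$.
So \textbf{A1}--\textbf{A3} hold. The same identity gives
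\[
g=e^{b\cdot z}\gamma_0(z)+O\big(1+\gamma_1(z)\big).
\]

For a path with increments $z_i$ and for its reverse, the main terms add up to
\[
2\cosh\Big(b\cdot\sum_iz_i\Big)\prod_i\gamma_0(z_i)
=2\Big(1+O\Big(\sum_i|z_i|^2\Big)\Big)\prod_i\gamma_0(z_i).
\]
Thus $\rho_l'-\rho_l$ is a sum of terms as in \eqref{eq:soft}, with
$\psi=C(1+\gamma_1+|z|^2\gamma_0)$. This function is $O(|z|^{4-d})$ for $d\geq5$, and
is at most logarithmic for $d\leq4$. If $d\leq7$, it is square integrable, and so
$d_{n,l}^2\leq C\kappa^{l-2}$. Theorem~\ref{theo:main}(ii) and Lemma~\ref{lem:gauss}
give the first assertion.

At a frequency $u\in2\pi\mathbb Z^d\setminus\{0\}$, the operator $\Sigma-I$ has
multiplier
\[
2\,\mathrm{Re}\,\frac1{|u|^2/2-\mathrm i\,b\cdot u}
=\frac4{|u|^2}-\frac{16(b\cdot u)^2}{|u|^6}+O(|u|^{-6}).
\]
Since $b'\neq\pm b$, the multiplier of $\Sigma'-\Sigma$ has order $|u|^{-4}$ on an open
cone. It is not square summable when $d\geq8$. The second assertion follows from
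\eqref{eq:d2} and Theorem~\ref{theo:main}(iii).
\end{proof}

\end{document}
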